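\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}

\begin{document}

\title{$N$-player and mean-field games for power utilities with random risk tolerance: sharp thresholds for competition and homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-player and common-noise mean-field portfolio games with a geometric-average benchmark, in It\^o-diffusion markets with bounded coefficients. The players have power utilities with random risk tolerance or, more generally, random utilities whose relative risk tolerance stays in an interval $[a,b]$ with $0<a<1$. Their interaction weights are at most one, have a common sign, and have mean $\bar c$. In a complete market, we prove that an equilibrium exists if $\bar c>-a/(b-a)$, and that it is unique if, in addition, $\bar c\,(a+b-2ab)<2a$. Both thresholds are sharp in every such market: beyond the first some populations have no equilibrium, and beyond the second some have at least three. Strictly between the thresholds, the Nash equilibria of randomly sampled players converge to the mean-field equilibrium at rate $N^{-1/2}$. For $b\le1$, we also treat incomplete markets in which unhedgeable information arrives at finitely many dates. There, a Nash equilibrium exists for all weights in $[0,1]$, and for negative weights under a condition that reduces to the same sharp threshold when the weights are equal.
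\end{abstract}

\section{Introduction}

We consider investors who trade in a common It\^o-diffusion market, measure their terminal wealth against the geometric average of the population, and have power utilities whose risk tolerance depends on the state of the world at the horizon. The framework is that of Lacker and Zariphopoulou \cite{LZ}, as extended by Hu and Zariphopoulou \cite{HZ} to random risk tolerance and to homophilous interaction. In \cite{HZ}, the $N$-player game and the mean-field game (MFG) are solved for exponential utilities, and two problems are left open: power utilities with random risk tolerance, and power utilities in incomplete markets.

In the exponential case, relative wealth is again a wealth process. The game splits into single-player problems, and it is solvable whenever the mean interaction weight is below one, however much the risk tolerances fluctuate. For power utilities there is no such splitting, and a random exponent also destroys homotheticity. We show that the answer changes as well.

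The first part of the paper concerns complete markets. Let the relative risk tolerances lie in $[a,b]$, with $0<a<1$. Let the interaction weights be all in $[0,1]$ (competition) or all non-positive (homophily), with mean $\bar c$. Two numbers govern the game,
\begin{equation}\label{thresholds}
c_-:=-\frac{a}{b-a}\qquad\text{and}\qquad c_+:=\frac{2a}{a+b-2ab},
\end{equation}
where $c_+:=\infty$ if $a+b\le 2ab$. Theorem~\ref{main} gives the following picture, for both the $N$-player game and the MFG.
\begin{center}
\begin{tabular}{ll}
\hline
$\bar c<c_-$ & some populations have no equilibrium\\
$c_-<\bar c<c_+$ & every population has exactly one equilibrium\\
$c_+<\bar c\le1$ & every population has an equilibrium, and some have at least three\\
\hline
\end{tabular}
\end{center}
Thus competition can destroy uniqueness but never existence, whereas homophily can destroy existence. The thresholds do not depend on the market or on the horizon, and the counterexamples can be built in the log-normal model. If relative risk aversion moves between $2$ and $10$, for instance, then $c_-=-0.25$ and $c_+=0.4$. The positive results hold for general random utilities with relative risk tolerance in $[a,b]$, and the counterexamples show that power utilities with random exponent are extremal in this class. In the middle regime we also obtain convergence to the MFG at rate $N^{-1/2}$.

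The second part concerns incomplete markets in which unhedgeable news, with arbitrary distribution, arrives at finitely many dates and affects both the market coefficients and the preferences. For $b\le1$, Theorem~\ref{incomplete} yields a Nash equilibrium in pure strategies for every competitive population. It does the same for homophilous populations under a condition that, for equal weights, is exactly $\bar c>c_-$. A factor that is observed continuously is not covered.

The closest earlier work is by Tanana \cite{Ta}, who studies the $N$-player game in a complete market, with deterministic utilities and competitive weights. She passes to logarithmic variables and reduces the game to a system of budget equations. Our Proposition~\ref{reduction} adapts this reduction. She then proves existence and uniqueness in two perturbative regimes, namely for utilities close to a power and for small weights. Theorem~\ref{main} removes both restrictions from the existence result and gives an explicit range for uniqueness. Power utility games with constant risk tolerance and random market coefficients are solved in \cite{FZ} under a weak interaction assumption; see also \cite{HSZ,LZZ}. General utilities with additive benchmarks are treated in \cite{BG,ET,SZ}. The non-existence examples of \cite{FR} rely on trading constraints, which are absent here. State-dependent risk aversion without interaction is studied in, among others, \cite{BVY,GS}.

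Our main new tool is a stability estimate that tracks the largest upward and downward displacements of the benchmark separately. It reduces uniqueness to two scalar inequalities, and both thresholds come out of them. In the incomplete market, the new ingredient is a moment bound that holds up to the threshold. We combine it with Fatou's lemma in several dimensions \cite{Ba,Sc}. Arguments of this type are familiar from dynamic games with a continuum of states (see, for example, \cite{HS}).

Section~\ref{sec:complete} treats the complete market, including the counterexamples and the mean-field limit. Section~\ref{sec:incomplete} treats the incomplete market. Section~\ref{sec:conclude} lists what remains open.

\section{Complete It\^o-diffusion common market and power utilities with random risk tolerance}\label{sec:complete}

\subsection{The market and the random utilities}

Let $W$ be a Brownian motion on $(\Omega,\mc F,\PP)$, with augmented filtration $(\mc F_t)_{t\in[0,T]}$. There is a bond with zero interest rate and a stock with price
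\begin{equation}\label{stock}
dS_t=S_t(\mu_t\,dt+\sigma_t\,dW_t),
\end{equation}
where $\mu$ and $\sigma>0$ are predictable, and $\mu$, $\sigma$ and $1/\sigma$ are bounded. With $\lambda=\mu/\sigma$, define
\begin{equation}\label{Q}
\ell:=\int_0^T\lambda_t\,dW_t+\frac12\int_0^T\lambda_t^2\,dt\qquad\text{and}\qquad\frac{d\QQ}{d\PP}=e^{-\ell}.
\end{equation}
Then $E_\QQ[e^{k|\ell|}]<\infty$ for every $k$. A strategy is a predictable process $\pi$ with $\int_0^T\pi_t^2\,dt<\infty$ a.s. It is the fraction of wealth held in the stock, so that
\[
dX_t=\pi_tX_t(\mu_t\,dt+\sigma_t\,dW_t),\qquad X_0=x>0.
\]
Every terminal wealth is positive and satisfies $E_\QQ[X_T]\le x$. Conversely, every positive $\mc F_T$-measurable variable with $\QQ$-mean $x$ is the terminal wealth of exactly one strategy.

Throughout, we fix $0<a<b$ with $a<1$, and we write $r=1/b$ and $R=1/a$. The utilities of main interest are
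\begin{equation}\label{power}
U(x)=\frac{x^{1-1/\delta_T}-1}{1-1/\delta_T},\qquad \delta_T\text{ an $\mc F_T$-measurable variable with values in }[a,b],
\end{equation}
with $U(x)=\ln x$ on $\{\delta_T=1\}$.

The players' types $\eta$ range over a standard Borel probability space $(\mc Z,\nu)$, and we write $\av f=\int f_\eta\,\nu(d\eta)$. Type $\eta$ has initial wealth $x_\eta$, interaction weight $c_\eta$ and an $\mc F_T$-measurable random utility $U_\eta(\omega,x)$, all jointly measurable. We set $\bar c=\av c$.

\begin{assump}\label{A}
There is a constant $L$ such that the following hold for all $\eta$ and $\omega$.
\begin{enumerate}
\item $U_\eta(\omega,\cdot)\in C^2(0,\infty)$, $U_\eta'>0>U_\eta''$, $U_\eta(1)=0$, $|\ln U_\eta'(1)|\le L$, and
\[
a\le-\frac{U_\eta'(x)}{xU_\eta''(x)}\le b,\qquad x>0.
\]
\item $|\ln x_\eta|\le L$.
\item The population is either competitive, meaning $c_\eta\in[0,1]$ for all $\eta$, or homophilous, meaning $c_\eta\in[-L,0]$ for all $\eta$.
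\end{enumerate}
\end{assump}

We work with the function $\phi_\eta(z):=-\ln U_\eta'(e^z)$ and its inverse $\psi_\eta$. They satisfy
\begin{equation}\label{slopes}
r\le\phi_\eta'\le R,\qquad a\le\psi_\eta'\le b,\qquad|\phi_\eta(0)|\le L,\qquad|\psi_\eta(0)|\le bL.
\end{equation}
For the utility \eqref{power}, $\psi(w)=\delta_Tw$. The letter $C$ denotes finite constants, which may change from line to line and never depend on $\eta$ or $\omega$.

\subsection{The $N$-player game and the common-noise MFG}

The criterion of type $\eta$ is
\begin{equation}\label{criterion}
E_\PP\left[U_\eta\left(X_T^\eta\,\overline X^{\,-c_\eta}\right)\right],\qquad\overline X:=\exp\av{\ln X_T},
\end{equation}
where the expectation is $-\infty$ if the negative part is not integrable. In the $N$-player game, $N\ge2$ and $\nu$ is uniform on $\mc Z=\{1,\dots,N\}$.

\begin{defi}\label{def}
A Nash equilibrium is a profile $(\pi^1,\dots,\pi^N)$ at which all criteria \eqref{criterion} are finite and no player can increase hers by changing her own strategy, taking into account her effect on $\overline X$.

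A mean-field equilibrium is a family $(\pi^\eta)_{\eta\in\mc Z}$, with jointly measurable terminal wealths and $\av{|\ln X_T|}<\infty$ a.s., such that for $\nu$-a.e.\ $\eta$ the strategy $\pi^\eta$ maximizes \eqref{criterion} with $\overline X$ held fixed, and the maximum is finite.
\end{defi}

Equilibria that agree up to null sets are identified. The main result is the following.

\begin{theo}\label{main}
Fix a market \eqref{stock}, and let $c_\pm$ be as in \eqref{thresholds}. The following assertions hold for both the $N$-player game and the MFG.
\begin{enumerate}
\item Under Assumption~\ref{A}, if $\bar c>c_-$, there exists an equilibrium. In particular, every competitive population has one.
\item Under Assumption~\ref{A}, if $c_-<\bar c<c_+$, the equilibrium is unique.
\item Let $c<c_-$. For every large $N$, there are $N$ utilities of the form \eqref{power} and a number $x_*>0$ such that no equilibrium exists when $c_i=c$ and $x_i<x_*$ for all $i$.
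\item Let $c_+<c<1$. There are two utilities of the form \eqref{power} and a common initial wealth for which the game with $c_1=c_2=c$ has at least three equilibria. If $c_+<1$, the same is true for $c=1$, with the utilities \eqref{power} multiplied by positive two-valued random variables.
\end{enumerate}
In assertions 3 and 4, the MFG is the one with the uniform distribution on the given types.
\end{theo}

We first reduce both games to the same system of equations. We then prove uniqueness, existence and sharpness, in this order.

\subsection{The single-player problem and the equilibrium system}

Write $m=\ln\overline X$. We will show that equilibria correspond to measurable families of real numbers $u=(u_\eta)$ such that
\begin{equation}\label{system}
\ln X_T^\eta=c_\eta m+\psi_\eta(u_\eta+\ell-c_\eta m),\qquad m=\av{\ln X_T},\qquad E_\QQ[X_T^\eta]=x_\eta.
\end{equation}
The first lemma solves the budget equation of a single player who faces a given benchmark. Let
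\[
G_\eta(u,m):=\ln E_\QQ\left[\exp\big(c_\eta m+\psi_\eta(u+\ell-c_\eta m)\big)\right],
\]
and let $\|\cdot\|_2$ be the norm of $L^2(\QQ)$.

\begin{lem}[budget]\label{budget}
Let $|m|,|m'|\le\Lambda(1+|\ell|)$. The equation $G_\eta(u,m)=\ln x_\eta$ has a unique root $u=B_\eta(m)$. For a constant $C$ depending on $\Lambda$, and all $|u|\le\Lambda$,
\[
|B_\eta(m)|+|G_\eta(u,m)|\le C,\qquad|G_\eta(u,m)-G_\eta(u,m')|+|B_\eta(m)-B_\eta(m')|\le C\|m-m'\|_2.
\]
\end{lem}

\begin{proof}
For bounded $u$, the exponent in $G_\eta$ is at most $C(1+|\ell|)$ in absolute value, so $G_\eta$ is bounded. The exponent is also Lipschitz in $m$. The inequality $|e^s-e^t|\le(e^s+e^t)|s-t|$ and the Cauchy--Schwarz inequality then give the Lipschitz bound for $G_\eta$. By \eqref{slopes}, the difference quotients of $G_\eta(\cdot,m)$ lie in $[a,b]$, which gives the statements on $B_\eta$.
\end{proof}

The second lemma solves the consistency condition, separately for each $\omega$.

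\begin{lem}[aggregation]\label{aggregation}
Let $\bar c>c_-$ and $v\in L^1(\nu)$. The function
\[
H(m,v):=m-\av{cm+\psi(v-cm)},\qquad m\in\RR,
\]
has difference quotients at least $\min(a,1-a)$, and hence a unique root $M(v)$. Moreover,
\begin{equation}\label{Mbounds}
|M(v)-M(v')|\le C\av{|v-v'|},\qquad-C\left(1+\av{v^-}\right)\le M(v)\le C\left(1+\av{v^+}\right).
\end{equation}
\end{lem}

\begin{proof}
For suitable secant slopes $\delta_\eta\in[a,b]$ of $\psi_\eta$,
\[
H(m,v)-H(m',v')=\big(1-\av{c(1-\delta)}\big)(m-m')-\av{\delta(v-v')}.
\]
Under competition, $\av{c(1-\delta)}\le1-a$. Under homophily, $\av{c(1-\delta)}\le|c_-|(b-1)^+\le a$. Since $|H(0,0)|\le bL$, all claims follow.
\end{proof}

\begin{prop}\label{reduction}
Under Assumption~\ref{A}, every Nash or mean-field equilibrium solves \eqref{system} for some $u\in L^1(\nu)$. If $\bar c>c_-$, then $u\in L^\infty(\nu)$ and, conversely, every solution of \eqref{system} with $u\in L^\infty(\nu)$ is an equilibrium.
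\end{prop}

\begin{proof}
As a function of her own terminal wealth, the utility of a player is $V(x)=U(\Gamma x^\vartheta)$. Here $\Gamma>0$ is a random variable that she does not control, $\vartheta=1$ in the MFG, and $\vartheta=1-c_i/N>0$ in the $N$-player game. At the given profile, in both cases,
\begin{equation}\label{Vprime}
V'(X_T)=\vartheta\exp\big(-\phi(\ln X_T-cm)-cm\big).
\end{equation}

Suppose that $X_T$ is optimal, with finite value. The budget constraint binds because $V$ is strictly increasing. Perturb $X_T$ by small multiples of a bounded variable with $\QQ$-mean zero, supported on $\{|\ln X_T|+|\ln\Gamma|+|\ell|\le n\}$. This shows that $e^\ell V'(X_T)$ is constant on that set, for every $n$. Call the constant $\vartheta e^{-u}$. By \eqref{Vprime},
\[
u_\eta=\phi_\eta(\ln X_T^\eta-c_\eta m)+c_\eta m-\ell\qquad\text{a.s.},
\]
which is the first equation in \eqref{system}. By Fubini's theorem, $u$ is measurable, and there is an $\omega$ with $\av{|\ln X_T|}<\infty$ at which this identity holds for a.e.\ $\eta$. Hence $u\in L^1(\nu)$. If $\bar c>c_-$, then $m=M(u+\ell)$, so $|m|\le\Lambda(1+|\ell|)$ for some $\Lambda$. Thus $u=B(m)$ is bounded.

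Conversely, let $\bar c>c_-$ and let \eqref{system} hold with bounded $u$. The criteria are finite because $|U(e^z)|\le e^{C(1+|z|)}$. Furthermore,
\[
-\frac{xV''(x)}{V'(x)}\ge1-\vartheta(1-r)>0.
\]
The last inequality is clear if $\vartheta\le1$ or $r\ge1$. Otherwise, it follows from $\vartheta\le1+|\bar c|<b/(b-a)$ and $a<1$. So $V$ is concave, and any other terminal wealth $X_T'$ satisfies
\[
V(X_T')\le V(X_T)+\vartheta e^{-u-\ell}(X_T'-X_T).
\]
The last term has non-positive $\PP$-expectation.
\end{proof}

In particular, for $\bar c>c_-$, the Nash equilibria are exactly the mean-field equilibria of the empirical type distribution.

\begin{rem}
Let $\bar c>c_-$ and let the utilities be of the form \eqref{power}. With $D_T=1-\av{c(1-\delta_T)}$, system \eqref{system} gives
\[
\ln X_T^\eta=\hat\delta_T^\eta\,\ell+\delta_T^\eta u_\eta+c_\eta(1-\delta_T^\eta)\frac{\av{\delta_Tu}}{D_T},\qquad\hat\delta_T^\eta:=\delta_T^\eta+c_\eta(1-\delta_T^\eta)\frac{\av{\delta_T}}{D_T}.
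\]
The equilibrium wealth is $X_t^\eta=E_\QQ[X_T^\eta|\mc F_t]$, and the equilibrium strategy replicates it. If the risk tolerances are deterministic, the terms containing $u$ are constants, and $\hat\delta$ is the effective risk tolerance of the single stock model in \cite{LZ}. If they are random, these terms are claims that must be hedged, and they couple the budget equations of all players.
\end{rem}

\subsection{Stability and uniqueness}

\begin{prop}\label{stability}
Let $\mc K\subset(c_-,c_+)$ be compact, and consider utilities and weights as in Assumption~\ref{A} with $\bar c\in\mc K$. Let $(u,m)$ and $(u',m')$, with $u$ and $u'$ bounded, solve \eqref{system} for initial wealths $x$ and $x'$. Then
\[
\|m-m'\|_\infty+\|u-u'\|_\infty\le C\|\ln x-\ln x'\|_\infty,
\]
where $C$ depends only on $a$, $b$, $L$ and $\mc K$.
\end{prop}

Taking $x=x'$ and using Proposition~\ref{reduction}, we obtain the uniqueness in assertion 2 of Theorem~\ref{main}.

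\begin{proof}
\emph{Step 1: reduction to two scalar inequalities.} Set $\varepsilon=\|\ln x-\ln x'\|_\infty$ and $d=m-m'$. By \eqref{Mbounds}, the numbers
\[
p:=\esssup d^+\qquad\text{and}\qquad q:=\esssup d^-
\]
are finite. For secant slopes $\delta_\eta(\omega)\in[a,b]$,
\begin{equation}\label{Delta}
\Delta_\eta:=\ln X_T^\eta-\ln X_T^{\prime\,\eta}=c_\eta d+\delta_\eta(u_\eta-u_\eta'-c_\eta d).
\end{equation}
Equivalently, $u_\eta-u'_\eta=c_\eta(1-1/\delta_\eta)d+\Delta_\eta/\delta_\eta$. The variable $(1-1/\delta_\eta)d$ takes values in
\[
I(p,q):=[-v_0,v_1],\qquad v_0=\max\{(R-1)p,(1-r)q\},\quad v_1=\max\{(1-r)p,(R-1)q\}.
\]
By the budget equations, each of the events $\{\Delta_\eta\le\varepsilon\}$ and $\{\Delta_\eta\ge-\varepsilon\}$ has positive probability. Hence $u_\eta-u_\eta'$ lies within distance $R\varepsilon$ of the interval $c_\eta I(p,q)$. We may therefore choose measurable $v_\eta\in I(p,q)$ with
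\begin{equation}\label{v}
|u_\eta-u_\eta'-c_\eta v_\eta|\le R\varepsilon.
\end{equation}
Averaging \eqref{Delta} over the types gives
\begin{equation}\label{davg}
\left|d-\av{c\big(d+\delta(v-d)\big)}\right|\le bR\varepsilon\qquad\text{a.s.}
\end{equation}

If $\bar c=0$, the proposition follows from \eqref{v} and \eqref{davg}. Otherwise, since the weights have a common sign, $(c_\eta/\bar c)\,\nu(d\eta)$ is a probability measure. Let $\chi$ be the law of $v$ under it, and define
\[
F(t,v):=\max_{\delta\in[a,b]}\ \bar c\,\big(t+\delta(v-t)\big).
\]
Letting $d$ approach its essential supremum and infimum in \eqref{davg}, we find
\begin{align}
p&\le\int F(p,v)\,\chi(dv)+bR\varepsilon\qquad\text{if }p>0,\label{P}\\
q&\le\int F(q,-v)\,\chi(dv)+bR\varepsilon\qquad\text{if }q>0.\label{Qineq}
\end{align}

In view of \eqref{v}, it is enough to show that these inequalities force $\max(p,q)\le C\varepsilon$. Suppose that they do not. They are positively homogeneous in $(p,q,v,\varepsilon)$, so there is a sequence of solutions with $\max(p,q)=1$ and $\varepsilon\to0$. A subsequence of $(\bar c,p,q,\chi)$ converges. In the limit, $\bar c\in\mc K$, $\bar c\le1$, the measure $\chi$ is carried by $I(p,q)$, and \eqref{P}--\eqref{Qineq} hold with $\varepsilon=0$. Since $I(q,p)=-I(p,q)$, we may assume that $1=p\ge q$. We show that this is impossible.

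\emph{Step 2: homophily.} Let $\bar c=-h\le0$. The hypothesis $\bar c>c_-$ reads $hbR<1+h$, and
\[
F(t,v)=-ht+h\max_{\delta\in[a,b]}\delta(t-v).
\]
If $v_0=(R-1)p$, then $p-v\le Rp$ on $I(p,q)$. So \eqref{P} gives $1+h\le hbR$, a contradiction.

Otherwise, $(1-r)q>(R-1)p$. Then $q>0$ and $0<R-1<1-r$, which implies $I(p,q)\subset[-q,p]$. Both maxima are now attained at $\delta=b$. With $\bar v=\int v\,d\chi$, we obtain
\[
(1+h)p\le hb(p-\bar v)\qquad\text{and}\qquad(1+h)q\le hb(q+\bar v).
\]
Adding them gives $1+h\le hb\le hbR$, again a contradiction.

\emph{Step 3: competition.} Let $0<\bar c\le1$. If $v_1<p$, then $F(p,v)<\bar cp\le p$ on $I(p,q)$, contrary to \eqref{P}. Hence $v_1\ge p$, that is, $(R-1)q\ge p$. It follows that $q>0$, $R\ge2$, and
\[
v_1=(R-1)q\ge p,\qquad v_0=(R-1)p\ge q.
\]
Put $k=1-b$ and $g=b(R-1)$. Because $aR=1$,
\[
F(p,-v_0)=F(q,-v_1)=0,\qquad F(p,v_1)=\bar c(kp+gq),\qquad F(q,v_0)=\bar c(kq+gp).
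\]
Write each $v\in I(p,q)$ as $s(v)v_1-(1-s(v))v_0$ with $s(v)\in[0,1]$, and set $\alpha=\bar c\int s\,d\chi$ and $\beta=\bar c-\alpha$. Since $F$ is convex in $v$, inequalities \eqref{P}--\eqref{Qineq} yield
\[
(1-\alpha k)p\le\alpha gq\qquad\text{and}\qquad(1-\beta k)q\le\beta gp.
\]
The left sides are positive, as $k<1$ and $\alpha,\beta\in[0,1]$. Multiplying, we get
\[
0<1-\bar ck\le\alpha\beta(g^2-k^2)\le\frac{\bar c^{\,2}}4(g^2-k^2).
\]
Thus $(2-\bar ck)^2\le\bar c^{\,2}g^2$, and so $\bar c(k+g)\ge2$. Since $k+g=(a+b-2ab)/a$, this means $\bar c\ge c_+$, a contradiction.
\end{proof}

\subsection{Existence}

We use the Leray--Schauder theorem \cite[Theorem~11.6]{GT} in the following form. Let $E$ be a Banach space, and let $(s,u)\mapsto\Phi_s(u)$ be a continuous map from $[0,1]\times E$ to $E$ that sends bounded sets to relatively compact sets. If $\Phi_0$ is constant and the fixed points of all the maps $\Phi_s$ form a bounded set, then $\Phi_1$ has a fixed point.

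\begin{proof}[Proof of assertion 1 of Theorem~\ref{main}]
Let $M_s$ be the map of Lemma~\ref{aggregation} for the weights $sc$. On $L^\infty(\nu)$, define
\[
\Phi_s(u):=B\big(sM_s(u+\ell)\big).
\]
Then $\Phi_0$ is constant, and the fixed points of $\Phi_s$ are the bounded solutions of \eqref{system} with weights $sc$.

\emph{Step 1: compactness.} Let $s_n\to s$ and $\|u^n\|_\infty\le\Lambda$. By the compactness theorem for Young measures \cite{Va}, there is a subsequence along which $\int f(\eta,u_\eta^n)\,\nu(d\eta)$ converges for every bounded $f$ on $\mc Z\times[-\Lambda,\Lambda]$ that is measurable in the first variable and continuous in the second. Along this subsequence, for every $\omega$, the functions
\[
m\mapsto m-\av{s_ncm+\psi(u^n+\ell-s_ncm)}
\]
converge pointwise. Their difference quotients are at least $\min(a,1-a)$, so their roots $M_{s_n}(u^n+\ell)$ converge. The roots are dominated by $C(1+|\ell|)$, and therefore converge in $L^2(\QQ)$. By Lemma~\ref{budget}, $\Phi_{s_n}(u^n)$ converges in $L^\infty(\nu)$. If $u^n\to u$, the same argument identifies the limit as $\Phi_s(u)$, which proves continuity.

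\emph{Step 2: a bound under homophily.} The pair $(0,M_s(\ell))$ solves \eqref{system}, with weights $sc$, for some initial wealths $x'$. By Lemma~\ref{budget}, $|\ln x'|\le C$ uniformly in $s$. Proposition~\ref{stability} with $\mc K=[\bar c,0]$ then bounds all fixed points.

\emph{Step 3: a bound under competition.} Now $\bar c$ may exceed $c_+$, and a different argument is needed. Let $(u,m)$ be a bounded solution. We write $c$ for $sc$, and no constant below depends on $s$. Set
\[
\gamma=(1-r)^+<1,\qquad d=m-M(\ell),\qquad q=\esssup d^-<\infty.
\]
Fix a type and let $z=\ln X_T-cm$. The first equation in \eqref{system} says that
\begin{equation}\label{uX}
e^{-u}X_T=e^{\ell+z-\phi(z)}.
\end{equation}
By Jensen's inequality, $E_\QQ[e^m]\le\av x\le C$. Since $c\in[0,1]$, there is a constant $z_0$ such that
\[
E_\QQ\big[X_T\mathbf 1_{\{z\le-z_0\}}\big]\le e^{-z_0}E_\QQ[1+e^m]\le x/2.
\]
On $\{z>-z_0\}$ we have $z-\phi(z)\le C+\gamma z^+$. Also, $z^+\le\ln(1+X_T)+cq+C(1+|\ell|)$. Integrating \eqref{uX} over $\{z>-z_0\}$ and using H\"older's inequality, we get
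\[
\frac x2\,e^{-u}\le Ce^{\gamma cq}\,E_\QQ\left[(1+X_T)^\gamma e^{C|\ell|}\right]\le Ce^{\gamma cq}.
\]
Hence $u_\eta\ge-\gamma c_\eta q-C$.

On the other hand, $d=\av{cd+\delta(u-cd)}$ for secant slopes $\delta\in[a,b]$. If $q>0$, we let $d$ approach $-q$ and obtain
\[
-q\ge-\bar cq+a\bar c(1-\gamma)q-C.
\]
As $1-\bar c+a\bar c(1-\gamma)\ge a(1-\gamma)$, it follows that $q\le C$. Therefore $u\ge-C$ and $E_\QQ|m|\le C$. Finally,
\[
u=\phi(z)+cm-\ell\le C\big(1+X_T+|m|+|\ell|\big),
\]
and taking $\QQ$-expectations gives $u\le C$.

In both cases $\Phi_1$ has a fixed point, which is an equilibrium by Proposition~\ref{reduction}.
\end{proof}

\subsection{Two solvable examples}

\subsubsection{Non-existence under homophily}

In the first example, each player has one event on which she is much more risk averse than her peers.

\begin{proof}[Proof of assertion 3 of Theorem~\ref{main}]
Let $h=-c$ and $\delta^*=1+1/h$. The condition $c<c_-$ means that $a\delta^*<b$. Since $a<1$, we can choose $b'$ with $a\delta^*<b'<\min(b,\delta^*)$. Take $N$ so large that
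\[
\bar\delta:=b'-\frac{b'-a}N>a\delta^*.
\]
Partition $\Omega$ into events $A_1,\dots,A_N\in\mc F_T$ of positive probability. On $A_k$, let $\delta_T^i=\delta_{ik}$, where $\delta_{kk}=a$ and $\delta_{ik}=b'$ for $i\ne k$. Put $D=1+h-h\bar\delta=h(\delta^*-\bar\delta)>0$.

By Proposition~\ref{reduction}, any equilibrium solves \eqref{system}. On $A_k$, this gives $\ln X_T^i=y_{ik}+\gamma_{ik}\ell$, where
\[
y_{ik}=\delta_{ik}u_i-h(1-\delta_{ik})m_k,\qquad m_k=\frac1{ND}\sum_j\delta_{jk}u_j,\qquad\gamma_{ik}=\delta_{ik}-h(1-\delta_{ik})\frac{\bar\delta}D.
\]
Every row and every column of $(\delta_{ik})$ has mean $\bar\delta$, and $\frac1N\sum_iy_{ik}=m_k$. Therefore
\[
\frac1{N^2}\sum_{i,k}y_{ik}=\frac{\bar\delta}D\av u\qquad\text{and}\qquad\frac1N\sum_ky_{kk}=-\frac{h(\bar\delta-a\delta^*)}D\av u.
\]
These two numbers cannot both be negative, so $y_{ik}\ge0$ for some $i$ and $k$. For this $i$,
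\[
x_i=E_\QQ[X_T^i]\ge x_*:=\min_{j,k}E_\QQ\left[e^{\gamma_{jk}\ell}\mathbf 1_{A_k}\right]>0.
\]
The number $x_*$ does not depend on the initial wealths, and the assertion follows.
\end{proof}

Each player's problem is strictly concave in this example, because $b'<\delta^*$. The failure comes from the interaction. A homophilous player insures herself against the event on which she is very risk averse and her peers are poor. She pays with wealth on the other events, and this raises the insurance needs of her peers. Beyond $c_-$, a poor population cannot meet all these needs at once.

\subsubsection{Multiplicity under competition}

\begin{proof}[Proof of assertion 4 of Theorem~\ref{main}]
Set $\bar\delta=(a+b)/2$, $D=1-c+c\bar\delta$ and $\tau=c(a+b-2ab)/2$. Since $c_+<c\le1$, we have $a<\tau<b$. Define
\[
\alpha=\frac{a(1-c)+c\bar\delta}D,\qquad\beta=\frac{b(1-c)+c\bar\delta}D,\qquad\kappa=\frac{\tau-a}D>0,\qquad\kappa'=\frac{b-\tau}D>0.
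\]
The measure $\QQ$ is atomless on $\mc F_T$. By Lyapunov's convexity theorem, there is $A\in\mc F_T$ such that
\[
I_\theta:=E_\QQ[e^{\theta\ell}\mathbf 1_A]=E_\QQ[e^{\theta\ell}\mathbf 1_{A^c}]\qquad\text{for }\theta\in\{\alpha,\beta\}.
\]
Let $(\delta_T^1,\delta_T^2)$ equal $(a,b)$ on $A$ and $(b,a)$ on $A^c$. Write $u_1=w+t$ and $u_2=w-t$. On $A$, the first two equations in \eqref{system} give $Dm=\bar\delta(w+\ell)-\frac12(b-a)t$ and
\[
\ln X_T^1=\alpha(w+\ell)-\kappa t,\qquad\ln X_T^2=\beta(w+\ell)-\kappa't.
\]
On $A^c$, the players are interchanged and $t$ changes sign. For a common initial wealth $x$, the budget equations are
\[
f(w,t)=f(w,-t)=x,\qquad f(w,t):=I_\alpha e^{\alpha w-\kappa t}+I_\beta e^{\beta w+\kappa't}.
\]
The equality $f(w,1)=f(w,-1)$ is equivalent to
\begin{equation}\label{sinh}
I_\alpha e^{\alpha w}\sinh\kappa=I_\beta e^{\beta w}\sinh\kappa'.
\end{equation}
If $c<1$, then $\beta>\alpha$ and \eqref{sinh} has a root $w_1$. Let $x=f(w_1,1)$. Since $\alpha,\beta>0$, there is also $w_0$ with $f(w_0,0)=x$. By Proposition~\ref{reduction}, the pairs $(w_1,1)$, $(w_1,-1)$ and $(w_0,0)$ give equilibria. They are distinct because the terminal wealths determine $u$.

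If $c=1$, then $\alpha=\beta=1$. Multiply the utility of player $i$ by $e^{2k}$ on $\{\delta_T^i=a\}$. On that event this replaces $u_i$ by $u_i+2k$. The budget equations keep their form, with $I_\alpha$ multiplied by $e^{(1-\kappa)k}$ and $I_\beta$ by $e^{(1-\kappa')k}$. As $\kappa'-\kappa=2ab/D\neq0$, we can choose $k$ so that \eqref{sinh} holds, and we conclude as before.
\end{proof}

\subsection{Convergence of the $N$-player game}

Draw the types $\eta_1,\dots,\eta_N$ independently from $\nu$, on a separate probability space with expectation $\mathbf E$. The resulting players know the sample and play the $N$-player game.

\begin{prop}\label{limit}
Let Assumption~\ref{A} hold with $c_-<\bar c<c_+$, and let $(X^\eta_T)$ be the terminal wealths in the mean-field equilibrium. On a set $\mc G_N$ of samples with probability at least $1-2e^{-N/C}$, the $N$-player game has a unique Nash equilibrium, with terminal wealths $X_T^{i,N}$, and
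\[
\mathbf E\left[\mathbf 1_{\mc G_N}\,E_\QQ\Big[\max_{i\le N}\big|\ln X_T^{i,N}-\ln X_T^{\eta_i}\big|^2\Big]\right]\le\frac CN.
\]
\end{prop}

\begin{proof}
Let $\mc K\subset(c_-,c_+)$ be a compact neighborhood of $\bar c$, and let $\mc G_N=\{\frac1N\sum_ic_{\eta_i}\in\mc K\}$. Hoeffding's inequality bounds its probability. On $\mc G_N$, Theorem~\ref{main} gives a unique solution $(u^N,m^N)$ of the $N$-player system.

Let $(u,m)$ be the mean-field solution. Let $m'$ be the root in Lemma~\ref{aggregation} for the sampled population and $v_i=u_{\eta_i}+\ell$. The lower bound on the difference quotients of $H$ gives
\[
|m'-m|\le C\Big|\frac1N\sum_i\ln X_T^{\eta_i}-m\Big|.
\]
For fixed $\omega$, the variables $\ln X_T^{\eta_i}$ are independent, have mean $m$, and are bounded by $C(1+|\ell|)$. Hence $\mathbf E[\mathbf 1_{\mc G_N}\|m'-m\|_2^2]\le C/N$.

The pair $((u_{\eta_i}),m')$ solves the $N$-player system for certain initial wealths $x_i'$. By Lemma~\ref{budget}, $|\ln x_i'-\ln x_{\eta_i}|\le C\|m'-m\|_2$. Proposition~\ref{stability} now gives
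\[
\|m^N-m'\|_\infty+\max_i|u_i^N-u_{\eta_i}|\le C\|m'-m\|_2.
\]
By \eqref{system}, the maximum in the statement is at most $C(|m'-m|+\|m'-m\|_2)$, which completes the proof.
\end{proof}

\begin{rem}
The proofs in this section use only the replicability of positive claims and the exponential moments of $\ell$, together with the absence of atoms in the two examples. They therefore apply to any complete semimartingale market with these properties.
\end{rem}

\section{Incomplete It\^o-diffusion common market with news at finitely many dates}\label{sec:incomplete}

In an incomplete market, the number $e^{-u_i}$ is replaced by a process that depends on the player. The game is no longer determined by $N$ parameters, and the compactness used above is lost. We instead solve the game on finite trees and take limits along subsequences that depend on the state.

\subsection{The market and the $N$-player game}

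Fix dates $0=t_0<t_1<\dots<t_K<t_{K+1}=T$. Let $\zeta_1,\dots,\zeta_K$ be random elements of Polish spaces, such that $W,\zeta_1,\dots,\zeta_K$ are independent. Now $\mc F_t$ is the augmented $\sigma$-algebra generated by $(W_s)_{s\le t}$ and by those $\zeta_k$ with $t_k\le t$. The stock, the strategies, the utilities and Nash equilibria are defined as before, relative to this filtration. The measure $\QQ$ in \eqref{Q} is the minimal martingale measure.

For example, $\zeta_k$ may be the increment over $[t_{k-1},t_k]$ of an untraded Brownian motion. The drift, the volatility and the risk tolerances may then depend on a stochastic factor that is correlated with the stock and is published at the dates $t_k$.

\begin{theo}\label{incomplete}
Consider the $N$-player game in this market, under Assumption~\ref{A} with $b\le1$. Suppose that the population is competitive, or that it is homophilous and
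\begin{equation}\label{cond}
(1-a)\,b\,\max_i|c_i|<a\big(1+(1-b)|\bar c|\big).
\end{equation}
Then there exists a Nash equilibrium.
\end{theo}

Condition \eqref{cond} implies $\bar c>c_-$, and the two are equivalent when the weights are equal. Since $K=0$ is allowed, assertion 3 of Theorem~\ref{main} shows that this threshold for equal weights cannot be lowered.

\subsection{Tradable and non-tradable steps}

Let $J=2K+1$, $\mc H_{2k}=\mc F_{t_k}$ and $\mc H_{2k-1}=\mc F_{t_k-}$. Then $\mc H_0$ is trivial and $\mc H_J=\mc F_T$. Step $j$ is the passage from $\mc H_{j-1}$ to $\mc H_j$. Odd steps reveal a piece of the Brownian path, and even steps reveal news. In the rest of this section, martingales and supermartingales are taken under $\QQ$.

A wealth process, sampled at the dates $t_k$, is an $(\mc H_j)$-supermartingale that does not move at even steps. Conversely, every positive $(\mc H_j)$-martingale that does not move at even steps comes from a strategy, by martingale representation on each interval $[t_{k-1},t_k)$. The dual objects are positive supermartingales $Y$ that do not move at odd steps. At each step only one of $X$ and $Y$ moves, so
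\begin{equation}\label{polar}
E_\QQ[X_TY_J]\le X_0Y_0
\end{equation}
for every wealth process $X$. Pairs of martingales that move in turn are the bi-martingales of \cite{AH}.

There are $\QQ$-independent variables $\xi_1,\dots,\xi_J$ with values in $[0,1]$ such that $\mc H_j=\sigma(\xi_1,\dots,\xi_j)$ up to null sets. For $j=2k$, let $\xi_j$ be the image of $\zeta_k$ under a Borel injection into $[0,1]$. It is $\QQ$-independent of $\mc H_{j-1}$, because the density of $\QQ$ on $\mc F_{t_k}$ is $\mc F_{t_k-}$-measurable. For odd $j$, code the path of new Brownian increments in the same way. The conditional $\QQ$-distribution function of the code given $\mc H_{j-1}$ is continuous, and we let $\xi_j$ be its value at the code.

We will use the following result of Balder \cite{Ba}, which extends that of Schmeidler \cite{Sc}. Inequalities between vectors are componentwise.

\begin{lem}[Fatou's lemma in several dimensions]\label{fatou}
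Let $f_n$ be integrable $\RR^d$-valued functions on a probability space. Suppose that $\int f_n$ converges and that the negative parts $f_n^-$ are uniformly integrable. Then there is an integrable $f$ such that $f(t)$ is a limit point of $(f_n(t))$ for a.e.\ $t$, and $\int f\le\lim_n\int f_n$.
\end{lem}

\subsection{Construction of the equilibrium}

\begin{proof}[Proof of Theorem~\ref{incomplete}]
We look for positive processes $X^i$ and $Y^i$ as above, with equality in \eqref{polar}, whose terminal values satisfy
\begin{equation}\label{terminal}
\ln X_J^i=c_im+\psi_i\big(\ell-\ln Y_J^i-c_im\big),\qquad m=\av{\ln X_J}.
\end{equation}
By Lemma~\ref{aggregation}, relation \eqref{terminal} implies
\begin{equation}\label{mrange}
-C\Big(1+|\ell|+\sum_i\ln(1+Y_J^i)\Big)\le m\le\sum_i\ln(1+X_J^i).
\end{equation}
In this proof, constants may depend on $N$.

\emph{Step 1: finite trees.} Let $\mc H_j^n$ be generated by $\lfloor2^n\xi_1\rfloor,\dots,\lfloor2^n\xi_j\rfloor$. By independence, $(\mc H_j^n)$-martingales are $(\mc H_j)$-martingales. Set
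\[
\ell^n=E_\QQ[\ell|\mc H_J^n]\qquad\text{and}\qquad\psi_i^n(w)=E_\QQ[\psi_i(w)|\mc H_J^n],
\]
and let $\phi_i^n$ be the inverse of $\psi_i^n$. The functions $\psi_i^n$ obey the bounds on $\psi$ in \eqref{slopes}. By Jensen's inequality, each exponential moment of $|\ell^n|$ is bounded in $n$. Almost surely, $\ell^n\to\ell$, and $\psi_i^n\to\psi_i$ locally uniformly.

Given $s\in[0,1]$ and an $\mc H_J^n$-measurable $m$, define $V_i$ by $V_i(1)=0$ and
\[
V_i'(x)=\exp\big(\ell^n-sc_im-\phi_i^n(\ln x-sc_im)\big).
\]
Maximize $E_\QQ[V_i(X_J)]$ over the non-negative $(\mc H_j^n)$-martingales that start at $x_i$ and do not move at even steps. They form a compact convex set of finite dimension, which contains the constant $x_i$. The function $V_i$ is strictly concave. Since $b\le1$, it tends to $-\infty$ at $0$, locally uniformly in $(s,m)$. Hence there is a unique maximizer $X^i$, which is positive and continuous in $(s,m)$.

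Let $Y_j^i=E_\QQ[V_i'(X_J^i)|\mc H_j^n]$. For odd $j$, we may perturb $X_J^i$ by small multiples of $Y_j^i-Y_{j-1}^i$. The first-order condition is $E_\QQ[(Y_j^i-Y_{j-1}^i)^2]=0$. So $Y^i$ does not move at odd steps, and every product $X^kY^i$ is a martingale.

Define $\Phi_s(m)=\av{\ln X_J}$. The map $\Phi_0$ is constant. At a fixed point of $\Phi_s$, relation \eqref{terminal} holds for the data $(sc,\ell^n,\psi^n)$.

\emph{Step 2: uniform bounds.} Consider such a fixed point, and write $(c,\ell,\psi)$ for $(sc,\ell^n,\psi^n)$. No constant below depends on $s$ or $n$. Let
\[
\Xi=1+(1+e^m)\sum_iY_J^i\qquad\text{and}\qquad y=\max_iY_0^i.
\]
As $e^m\le\av{X_J}$ and the products $X^kY^i$ are martingales, $E_\QQ[\Xi]\le C(1+y)$. Put $w_i=\ell-\ln Y_J^i-c_im$. By \eqref{terminal} and $b\le1$,
\begin{equation}\label{XY}
X_J^iY_J^i=e^{\ell+\psi_i(w_i)-w_i}\le Ce^{\ell+(1-a)w_i^-}.
\end{equation}

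Under competition, $Y_J^ie^{c_im}\le\Xi$, so $w_i^-\le|\ell|+\ln\Xi$. Under homophily, $w_i^-\le|\ell|+\ln\Xi+|c_i|m^-$. Averaging \eqref{terminal} then gives
\[
(1+|\bar c|)\,m=\av{\psi(w)}\ge-C-b\big(|\ell|+\ln\Xi+|\bar c|\,m^-\big),
\]
and hence $(1+(1-b)|\bar c|)\,m^-\le C+b|\ell|+b\ln\Xi$. In both cases,
\[
w_i^-\le C(1+|\ell|)+(1+\beta)\ln\Xi,
\]
where $\beta=0$ under competition and $\beta=b\max_i|c_i|/(1+(1-b)|\bar c|)$ under homophily. The latter number increases with $s$, so we may use its value at $s=1$. Condition \eqref{cond} says precisely that $\gamma:=(1-a)(1+\beta)<1$. By \eqref{XY},
\[
X_J^iY_J^i\le Ce^{C|\ell|}\,\Xi^\gamma.
\]
Taking expectations and using H\"older's inequality, we get $x_iY_0^i\le C(1+y)^\gamma$ for all $i$. Thus $y\le C$. Fix $\kappa\in(1,1/\gamma)$. A second application of H\"older's inequality gives
\begin{equation}\label{moments}
\max_iY_0^i+E_\QQ\Big[\sum_i(X_J^iY_J^i)^\kappa\Big]\le C.
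\end{equation}

By \eqref{mrange}, we also have $E_\QQ|m|\le C$. The Leray--Schauder theorem, in the finite-dimensional space of $\mc H_J^n$-measurable variables, gives a fixed point of $\Phi_1$. Denote the associated $\RR^N$-valued martingales by $X^n$ and $Y^n$.

\emph{Step 3: passage to the limit.} We return to the original data. Let $P^n$ be the componentwise product of $X^n$ and $Y^n$, and define
\[
A_j^n=E_\QQ\Big[\sum_i(P_J^{n,i})^\kappa\,\Big|\,\mc H_j\Big],\qquad\Sigma_j^n=(X_j^n,Y_j^n,A_j^n)\in\RR_+^{2N+1}.
\]
Both $\Sigma^n$ and $P^n$ are martingales, and $(P_j^{n,i})^\kappa\le A_j^n$ by Jensen's inequality. We construct $\mc H_j$-measurable vectors $\Sigma_j=(X_j,Y_j,A_j)$ such that, almost surely:
\begin{enumerate}
\item[(i)] $\Sigma_j$ is a limit point of the sequence $(\Sigma_j^n)_n$;
\item[(ii)] $X_j=X_{j-1}$ if $j$ is even, and $Y_j=Y_{j-1}$ if $j$ is odd;
\item[(iii)] $E_\QQ[\Sigma_j|\mc H_{j-1}]\le\Sigma_{j-1}$, and $E_\QQ[X_j^iY_j^i|\mc H_{j-1}]\ge X_{j-1}^iY_{j-1}^i$ for all $i$.
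\end{enumerate}
By \eqref{moments}, $(\Sigma_0^n)$ is bounded, and we let $\Sigma_0$ be one of its limit points.

Suppose that $\Sigma_{j-1}$ has been constructed, as a Borel function of $(\xi_1,\dots,\xi_{j-1})$. Fix a value $\mathbf s$ of this vector outside a null set. Choose a subsequence along which $\Sigma_{j-1}^n(\mathbf s)\to\Sigma_{j-1}(\mathbf s)$. Along it, consider the functions
\[
f_n(t)=\big(\Sigma_j^n(\mathbf s,t),\,-P_j^n(\mathbf s,t)\big)
\]
on $[0,1]$, equipped with the law $\QQ_j$ of $\xi_j$. Their integrals converge, by the martingale property. Their negative parts are uniformly integrable, because $\int(P_j^{n,i}(\mathbf s,t))^\kappa\,\QQ_j(dt)\le A_{j-1}^n(\mathbf s)$, which is bounded along the subsequence. Apply Lemma~\ref{fatou}. The last block of any limit point is minus the product of its first two blocks. The block that does not move at step $j$ converges to its value in $\Sigma_{j-1}(\mathbf s)$. We thus obtain a function $\Sigma_j(\mathbf s,\cdot)$ that satisfies (i)--(iii) at $\mathbf s$.

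It remains to choose this function measurably in $\mathbf s$. For Borel $g\ge0$, the map
\[
(\mathbf s,f)\mapsto\int g(\mathbf s,t,f(t))\,\QQ_j(dt)
\]
is Borel on $[0,1]^{j-1}\times L^0(\QQ_j;\RR_+^{2N+1})$, by a monotone class argument. Each of (i)--(iii) compares integrals of this kind with Borel functions of $\mathbf s$. For (i), one takes $g(\mathbf s,t,z)=\liminf_n|\Sigma_j^n(\mathbf s,t)-z|$. So the pairs $(\mathbf s,f)$ that satisfy (i)--(iii) form a Borel set, and almost all of its $\mathbf s$-sections are non-empty. The Jankov--von Neumann theorem \cite[Theorem~18.1]{Ke} provides a universally measurable selection. After a modification on a null set, it has a version that is Borel in $(\mathbf s,t)$. This completes the induction.

\emph{Step 4: verification.} By (i), for almost every $\omega$ there is a subsequence along which $(X_J^n,Y_J^n)$ converges to the finite limit $(X_J,Y_J)$. Along it, $m^n$ is bounded by \eqref{mrange}. Relation \eqref{terminal} then bounds $\ln X_J^{n,i}$ from below and, in turn, bounds $|\ln Y_J^{n,i}|$. Hence $X_J^i$ and $Y_J^i$ are positive, and \eqref{terminal} holds in the limit.

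By (iii), $X^i$ and $Y^i$ are supermartingales, so they are positive at all steps. At an odd step, dividing the second inequality in (iii) by $Y_j^i=Y_{j-1}^i$ shows that $X^i$ is a martingale. It therefore comes from a strategy with initial wealth $x_i$. Moreover, by (iii) and \eqref{polar},
\[
E_\QQ[X_J^iY_J^i]=x_iY_0^i\qquad\text{and}\qquad E_\QQ[(X_J^iY_J^i)^\kappa]\le E_\QQ[A_J]\le A_0.
\]

Next we check that the criteria are finite. Let $z=\ln X_J^i-c_im$. By \eqref{terminal} and \eqref{mrange},
\[
|z|\le C\Big(1+|\ell|+\sum_k\ln(1+X_J^k)+\sum_k\ln(1+Y_J^k)\Big),
\]
so $z$ has all moments under $\QQ$. The function $t\mapsto e^tU_i'(e^t)$ is non-increasing, because $b\le1$. Also, $e^{\ell+z}U_i'(e^z)=X_J^iY_J^i$. Therefore
\[
e^\ell|U_i(e^z)|\le|z|\big(Ce^\ell+X_J^iY_J^i\big),
\]
which is $\QQ$-integrable by H\"older's inequality.

Finally, let $V$ and $\vartheta$ be as in the proof of Proposition~\ref{reduction}. The function $V$ is concave, and \eqref{Vprime} and \eqref{terminal} give $V'(X_J^i)=\vartheta e^{-\ell}Y_J^i$. For any other terminal wealth $X_T'$ of player $i$, inequality \eqref{polar} yields
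\[
E_\PP[V(X_T')]-E_\PP[V(X_J^i)]\le\vartheta\,E_\QQ\big[Y_J^i(X_T'-X_J^i)\big]\le0.
\]
The profile is a Nash equilibrium.
\end{proof}

\section{Conclusions and future research directions}\label{sec:conclude}

For power utilities with random risk tolerance, the range $[a,b]$ of the risk tolerances determines how much interaction the game can bear. In a complete market with weights of a common sign, existence is guaranteed for $\bar c>c_-$ and uniqueness for $c_-<\bar c<c_+$, and neither threshold can be moved. For $N$ players with equal weights and $b\le1$, the existence threshold is the same when unhedgeable news arrives at finitely many dates.

Several questions remain. We have not treated existence at $\bar c=c_-$, uniqueness at $\bar c=c_\pm$, or populations that contain both competitive and homophilous players. Our counterexamples use the randomness of the utilities, so deterministic utilities may allow a wider range of weights.

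In the incomplete market, we have not addressed uniqueness, the case $b>1$, or a continuum of types. The main open case is the continuously observed factor of \cite{HZ}. The constant in \eqref{moments} does not depend on the number of news dates, so the a priori bound survives as the dates become dense. What is missing is a substitute for Lemma~\ref{fatou} when tradable and non-tradable information arrive simultaneously.

\end{document}
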